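# The Price of the Hierarchy: Near-Optimal Complexity of Bilevel Programs With Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to lower-order factors, the oracle complexity of bilevel programs constrained by a strongly monotone variational inequality with condition number $\kappa$. The data need only be Lipschitz, and the followers' feasible set may be any closed convex set. First, we show that differentiating an equilibrium costs essentially no more than computing it: a $T$-step proximal model with a new backward pass gives a nearly unbiased smoothed hypergradient, with dimension-free variance, in $\tilde O(\kappa)$ oracle calls. The bilevel program can therefore be solved at $\tilde O(\kappa)$ times the single-level rate, whether the leader's reduced objective is strongly convex, convex or nonconvex. Second, we prove that no randomized algorithm can avoid the factor $\kappa$, even if it runs in a single loop.

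## 1 Introduction

A planner who sets tolls, subsidies or capacities must allow for the equilibrium that self-interested agents reach in response. This leads to the bilevel program (Luo et al., 1996)

$$
\min_{x\in\mathbb X,\ y^*\in\mathbb Y}\ l(x,y^*)\qquad\text{s.t.}\quad \langle f(x,y^*),y-y^*\rangle\ge0\quad\forall y\in\mathbb Y. \tag{1}
$$

If $f(x,\cdot)$ is $\gamma$-strongly monotone and $L$-Lipschitz, the equilibrium $y^*(x)$ is unique, and the leader minimizes $l^*(x)=l(x,y^*(x))$. Put $\kappa=L/\gamma$. Computing one equilibrium to relative accuracy $\epsilon$ takes $\Theta(\kappa\log(1/\epsilon))$ evaluations of $f$ (Tseng, 1995; Zhang et al., 2022).

Li et al. (2023) asked whether the leader can be spared from solving and differentiating the lower level. They replaced $y^*(x)$ by $T$ steps of the projection method and obtained two single-level models that bound (1). Their guarantee requires a twice differentiable projection step, a strongly convex $l^*$, and $T$ of order $\kappa^2\log(1/\epsilon)$. It does not bound the total work.

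Two questions remain. *Is an equilibrium harder to differentiate than to compute? Can its cost be shared among the leader's iterations?* In the worst case, and up to lower-order factors, the answer to both is no.

**Our contribution.** (1) We construct an estimator of the smoothed gradient of $l^*$ that uses $\tilde O(\kappa)$ evaluations and Jacobian–vector products. It needs no potential function, constraint qualification, strict complementarity or continuity of derivatives. (2) We deduce the following bounds, where $G$ is a Lipschitz constant of $l^*$ and the dimension enters only through logarithms.

| Reduced objective $l^*$ | Goal | Oracle calls |
|---|---|---|
| $\mu$-strongly convex | $\epsilon$-optimal point | $\tilde O(\kappa\, G^2/(\mu\epsilon))$ |
| convex, diameter $D$ | $\epsilon$-optimal point | $\tilde O(\kappa\, G^2D^2/\epsilon^2)$ |
| nonconvex, initial gap $\Delta$ | $(\delta,\epsilon)$-stationary point | $\tilde O(\kappa\, \Delta G^2/(\delta\epsilon^3))$ |

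(3) We prove lower bounds for all randomized algorithms. They match the first two rows up to logarithms. They match the third up to logarithms and a factor $(G/\epsilon)^{o(1)}$ when $\Delta\epsilon/G^2\le\delta\le\Delta/G$.

**Organization.** Section 2 fixes the setting, and Section 3 reviews existing methods. Section 4 explains the main idea. Section 5 presents the model, the algorithms and the theorems, and Section 6 concludes. The proofs are in the appendices.

**Notation.** Norms are Euclidean or spectral. We write $Df$ for a Jacobian, $\Pi$ for the projection onto $\mathbb Y$, and $\Pi_R$ for the projection onto the centered ball of radius $R$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Background

### 2.1 Variational Inequalities

**Assumption 2.1.** The set $\mathbb Y\subseteq\mathbb R^n$ is nonempty, closed and convex. The maps $f$ and $l$ are defined on $\mathbb R^m\times\mathbb R^n$. The map $f$ is $\gamma$-strongly monotone and $L$-Lipschitz in $y$, and $L_x$-Lipschitz in $x$. The function $l$ is $G_x$-Lipschitz in $x$ and $G_y$-Lipschitz in $y$.

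Under this assumption, $y^*(x)$ is the unique solution of $y=\Pi(y-f(x,y)/L)$, and it is $(L_x/\gamma)$-Lipschitz in $x$ (Facchinei and Pang, 2003). Hence $l^*$ is Lipschitz with constant $G=G_x+G_yL_x/\gamma$. We rescale $x$ so that $L_x=\gamma$, which changes none of the rates in the table.

### 2.2 Bilevel Programs with Equilibrium Constraints

An *oracle call* at $(x,y,v)$ returns

$$
l(x,y),\quad \nabla l(x,y),\quad f(x,y),\quad D_yf(x,y)v,\quad Df(x,y)^{\mathsf T}v,\quad \Pi(y),\quad D\Pi(y)v .
$$

A derivative that does not exist is reported as missing. These are the operations that automatic differentiation provides; note that $D\Pi$ is symmetric. Other computation, including projection onto the closed convex set $\mathbb X$, is free. An algorithm is given the constants, a point $(x^0,y^0)$ with $x^0\in\mathbb X$, and a bound on $\|y^0-y^*(x^0)\|$.

Let $\partial_\delta l^*(x)$ be the convex hull of the Clarke subgradients of $l^*$ at points within distance $\delta$ of $x$. The point $x$ is *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$ (Zhang et al., 2020). We consider three tasks, each with its single-level rate $K$.

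- **(S)** $l^*$ is $\mu$-strongly convex on the $(\epsilon/G)$-neighborhood of $\mathbb X$. Find an $\epsilon$-optimal point of $\mathbb X$. Here $K=G^2/(\mu\epsilon)$.
- **(C)** $l^*$ is convex on that neighborhood, and $\operatorname{diam}\mathbb X\le D$. Find an $\epsilon$-optimal point of $\mathbb X$. Here $K=G^2D^2/\epsilon^2$.
- **(N)** $\mathbb X=\mathbb R^m$ and $l^*(x^0)-\inf l^*\le\Delta$. Find a $(\delta,\epsilon)$-stationary point. Here $K=\Delta G^2/(\delta\epsilon^3)$.

We assume $K\ge1$, and in (N) also $\epsilon\le G$ and $\delta\epsilon\le\Delta$.

## 3 Challenges

### 3.1 Implicit Differentiation (ID) Methods

ID solves a linear system built from the Jacobians at $y^*(x)$ (Dafermos, 1988). An algorithm only has a nearby point, where these Jacobians may be quite different. Existing guarantees therefore rely on regularity of the active constraints, discussed by Jiang et al. (2026), or on piecewise smoothness with local constants (Grazzi et al., 2024).

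There are related first-order methods for strongly convex lower-level minimization with linear constraints (Kornowski et al., 2024) and for smooth Nash games (Ho et al., 2026). They use lower-level objective functions, which a general variational inequality does not have.

Zeroth-order methods avoid differentiation altogether (Cui et al., 2023; Fischer and Paccagnan, 2026; Jiang and Bolognani, 2026). They probe the equilibrium in random directions, at a cost polynomial in the leader's dimension.

### 3.2 Automatic Differentiation (AD) Methods

AD differentiates the solver. For contractive iterations the derivatives remain controlled even without smoothness (Bolte et al., 2022). The projection method is contractive, but it needs order $\kappa^2$ steps.

Faster solvers need not be contractive. Bolte et al. (2022) exhibit diverging derivatives for a convergent heavy-ball iteration, and Attia and Koren (2021) prove that Nesterov's method can be exponentially sensitive to its input.

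**Our scheme.** Like Li et al. (2023), we let the leader look $T$ steps ahead. We use faster dynamics, and our backward pass is deliberately different from the derivative of the forward computation. It agrees with that derivative after local averaging, and it contracts in mean square.

## 4 Motivation

Identify the plane with $\mathbb C$, and suppose $D_yf$ is close to the rotation $iL$. An explicit step of length $r$ multiplies squared distances by about $1-2r\gamma+r^2L^2$. This forces $r=O(\gamma/L^2)$ and explains the horizon $\kappa^2$. An implicit step allows $r$ of order $1/L$, and fixed-point iteration computes it quickly.

The Jacobian of that iteration, however, is

$$
I-rJ_1+r^2J_1J_2-\cdots ,
$$

where $J_1,J_2,\dots$ are Jacobians at different iterates. If $J_1=iL$ and $J_2=-iL$, its squared modulus is $1+3r^2L^2+O(r^3L^3)$, so the expansion returns. Running the inner iteration longer does not rule this out, because $D_yf$ has no modulus of continuity.

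**A key observation.** Let $S$ be the symmetric part of $J=D_yf$. The backward pass needs

$$
J^{\mathsf T}\lambda=2S\lambda-J\lambda .
$$

The average of $J\lambda$ along a segment in direction $\lambda$ is a finite difference of $f$, which we can evaluate exactly. The term $S\lambda$ must be sampled. But monotonicity gives $0\preceq S\preceq LI$, so

$$
\|S\lambda\|^2\le L\langle\lambda,S\lambda\rangle .
$$

Thus the sampling noise is bounded by the contraction that the step supplies in direction $\lambda$. The following elementary inequality shows that the same contraction controls the nonlinearity of finite differences.

**Lemma 4.1.** *If $F$ is monotone and $\beta$-Lipschitz on a Euclidean space, then for all $z$ and $e$,*

$$
\|F(z+e)+F(z-e)-2F(z)\|^2\le8\beta\,\langle F(z+e)-F(z-e),e\rangle .
$$

## 5 Main Results

We absorb the constraint into the operator by adding a multiplier. Set $\beta=1/400$, and for $z=(y,p)\in\mathbb R^{2n}$ define

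$$
F(x,z)=\frac\beta4\Big(\frac{f(x,y)}L+y+p-\Pi(y+p),\ \ \Pi(y+p)-y\Big).
$$

Let $h(x,u)$ be the solution $z$ of $z+F(x,z)=u$. This is a proximal step on an augmented Lagrangian system, in the spirit of Rockafellar (1976). We approximate it by

$$
h_0(x,u)=u,\qquad h_{j+1}(x,u)=u-F(x,h_j(x,u)).
$$

**Proposition 5.1.** *Let $\nu=c/\kappa$ for a sufficiently small absolute constant $c$.*

1. *$F$ is monotone and $\beta$-Lipschitz in $z$, and $(\beta/\kappa)$-Lipschitz in $x$. Its unique zero is $z^*(x)=(y^*(x),-f(x,y^*(x))/L)$.*
2. *If $e=u-u'$ and $r=h(x,u)-h(x,u')$, then $\langle e-r,e\rangle\ge\max\{\nu\|e\|^2,\|e-r\|^2\}$. In particular, $\|r\|^2\le(1-\nu)\|e\|^2$.*
3. *$\|h_j(x,u)-h(x,u)\|\le\beta^j\|u-h(x,u)\|$. Both $h$ and $h_j$ are $(1/\kappa)$-Lipschitz in $x$. The map $h_j$ is $(1-\beta)^{-1}$-Lipschitz in $u$, and $(x,u)\mapsto(x,h_j(x,u))$ is bi-Lipschitz.*

**$T$-step proximal model.** The followers apply $h$ for $T$ steps, and the state is slightly perturbed after each step. The leader evaluates $l$ at the final state.

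Below, $\xi,\xi_0,\xi_1,\dots$ are independent vectors whose coordinates are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The smoothed objective is

$$
l^*_\rho(x)=\mathbb E\,l^*(x+\rho\xi/\sqrt m).
$$

It is continuously differentiable, lies within $G\rho$ of $l^*$, and satisfies $\nabla l^*_\rho(x)\in\partial_\rho l^*(x)$.

### 5.1 Solution algorithms

Algorithm 1 replaces the product $Dh^{\mathsf T}\lambda$. It is stated for unit $\lambda$ and extended to all $\lambda$ by positive homogeneity.

> **Algorithm 1 (one backward step).** Input: $(x,u)$, a unit vector $\lambda$, and parameters $M,\theta$.
>
> 1. Set $\tilde z=h_M(x,u)$. Draw $s$ uniformly from $[0,1]$, and let $q=\tilde z+s\theta\lambda$ and $J=D_zF(x,q)$.
> 2. Set $b=J^{\mathsf T}\lambda+J\lambda-\big(F(x,\tilde z+\theta\lambda)-F(x,\tilde z)\big)/\theta$.
> 3. Compute $(b_x,b_u)=Dh_M(x,u)^{\mathsf T}b$ by ordinary reverse-mode AD.
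> 4. Set $\alpha=\langle\lambda,h_M(x,u+2\theta\lambda)-\tilde z\rangle/(2\theta)$.
> 5. Return $P_x=-D_xF(x,q)^{\mathsf T}\lambda-b_x$ and $P_u=\alpha\lambda-(I-\lambda\lambda^{\mathsf T})b_u$.

**Proposition 5.2.** *Suppose $\|h_M-h\|\le\nu\theta/100$ within distance $2\theta$ of an open set $\Omega$. Fix a unit vector $\lambda$, and let $Q$ be the orthogonal projector onto $(0,\lambda)$. There are Lipschitz functions $e_1,e_2$, bounded by $3\theta$ on $\Omega$, such that for almost every $(x,u)\in\Omega$,*

$$
\|P_x\|\le1/\kappa,\qquad \mathbb E\|P_u\|^2\le1-\nu/3, \tag{2}
$$

$$
\mathbb E(P_x,P_u)=Dh^{\mathsf T}\lambda+(I-Q)\nabla e_1+Q\nabla e_2. \tag{3}
$$

The error terms in (3) need not be small at any point. They are derivatives of small functions, so the perturbations in the model average them out.

> **Algorithm 2 (hypergradient).** Input: $x$, $y^0$, $\rho>0$, $\zeta\in(0,1/2]$, and $R\ge\rho+\|y^0-y^*(x)\|$.
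>
> 1. Set $x'=x+\rho\xi/\sqrt m$, $z^0=(y^0,-f(x,y^0)/L)$, and $w_0=(x',z^0)+\sigma\xi_0$.
> 2. Write $w_t=(x_t,z_t)$ and $z_t=(y_t,p_t)$. For $t=0,\dots,T-1$, set $w_{t+1}=(x_t,h_M(w_t))+\sigma\xi_{t+1}$.
> 3. Set $g_T=\nabla_xl(x_T,y_T)$ and $\lambda_T=(\nabla_yl(x_T,y_T),0)$.
> 4. For $t=T-1,\dots,0$, run Algorithm 1 on $(w_t,\lambda_{t+1})$. Set $g_t=g_{t+1}+P_x$ and $\lambda_t=P_u$.
> 5. Return $g=g_0$.

With $N=m+2n$ and a small absolute constant $c_0$, the parameters are

$$
E=\frac{c_0\zeta\rho}{\sqrt N},\quad T=\Big\lceil\frac2\nu\log\frac RE\Big\rceil,\quad \sigma=\frac E{T\sqrt N},\quad\theta=\frac{c_0\zeta\sigma}{T\sqrt N},\quad M=\Big\lceil\log\frac R{c_0\nu\theta}\Big\rceil .
$$

**Theorem 5.3.** *Under Assumption 2.1, Algorithm 2 is almost surely well defined and makes*

$$
O\Big(\kappa\log^2\frac{\kappa(m+n)R}{\zeta\rho}\Big)
$$

*oracle calls. Its output satisfies $\|\mathbb Eg-\nabla l^*_\rho(x)\|\le\zeta G$ and $\mathbb E\|g\|^2\le CG^2$.*

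*Proof.* See Appendix A.3. ∎

### 5.2 Complexity bounds

**Theorem 5.4.** *Under Assumption 2.1, each of the tasks (S), (C) and (N) can be solved with probability at least $2/3$ using $\tilde O(\kappa K)$ oracle calls. The hidden factor is the square of a logarithm of the dimensions, the problem parameters and the initial distance.*

*Proof.* See Appendix A.4. ∎

**Theorem 5.5.** *Let $\kappa\ge4$. Consider a randomized algorithm that succeeds with probability at least $1/2$ on every instance with the given parameters.*

1. *For (S) and (C) with $K\ge C$, it needs at least $c\kappa K$ calls in the worst case.*
2. *For (N) with $G/\epsilon\ge C$ and $\Delta\epsilon/G^2\le\delta\le\Delta/G$, it needs at least $\kappa K\exp(-C(\log\log(G/\epsilon))^2)$ calls.*

*The hard instances have linear $f$, $\mathbb Y=\mathbb R^n$, and dimensions polynomial in $\kappa$ and $K$.*

*Proof.* See Appendix B. ∎

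**Summary.** Because the hard instances have polynomial dimension, the factor hidden in Theorem 5.4 is $O(\log^2(\kappa K))$ on them. The complexity of (1) is therefore essentially the product of the single-level rate and the cost of one equilibrium computation.

**Comparison.** The $T$-step viewpoint is due to Li et al. (2023). Theorem 5.3 shortens the horizon from $\tilde O(\kappa^2)$ to $\tilde O(\kappa)$ and removes their smoothness and convexity hypotheses. Smoothing a solver by perturbation is a familiar device (Berthet et al., 2020), and the outer method for (N) is that of Cutkosky et al. (2023). They also prove a single-level lower bound for (N) with noisy gradients, whereas our oracle is exact.

Our lower bound uses randomly rotated chains (Nemirovski and Yudin, 1983; Carmon et al., 2020). The idea of placing an inner chain between the links of an outer one appears in minimax optimization (Li et al., 2021). The new ingredients are Algorithm 1 with its contraction property, and the constructions in Lemmas B.1 and B.2.

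## 6 Conclusion

A leader who looks $\tilde O(\kappa)$ steps ahead obtains gradient information good enough for near-optimal rates, however irregular the equilibrium map is. In the worst case, however, the leader pays for essentially one equilibrium computation per iteration. Warm starts and single-loop updates cannot remove this cost.

The upper bound assumes strong monotonicity on all of $\mathbb R^n$. The lower bound concerns Jacobian–vector products and does not apply to algorithms that receive whole Jacobian matrices. The constants in Algorithm 2 were chosen for the proof, and we have not tested it numerically.

## A Proofs of the Upper Bounds

### A.1 Proofs of Lemma 4.1 and Proposition 5.1

*Proof of Lemma 4.1.* Let $a=F(z+e)+F(z-e)-2F(z)$. For any $v$, add the two inequalities $\langle F(z+v)-F(z\pm e),v\mp e\rangle\ge0$. Using $\|F(z+v)-F(z)\|\le\beta\|v\|$, we obtain

$$
\langle a,v\rangle\le2\beta\|v\|^2+\langle F(z+e)-F(z-e),e\rangle .
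$$

Take $v=a/(4\beta)$. ∎

*Proof of Proposition 5.1.* Put $q=(I-\Pi)(y+p)$ and $\bar F=4F/\beta=(f/L+q,\ p-q)$. The Lipschitz bounds in part 1 follow because $I-\Pi$ is nonexpansive. The equation $\bar F=0$ says that $p=-f/L$ and $y=\Pi(y+p)$.

Let $[\cdot]$ denote the difference of a quantity between two points $z,z'$ with the same $x$. Since $I-\Pi$ is firmly nonexpansive, $\langle[q],[y]+[p]\rangle\ge\|[q]\|^2$. Hence

$$
\langle[\bar F],[z]\rangle\ge\|[y]\|^2/\kappa+\|[q]-[p]\|^2 .
$$

This proves monotonicity. The two components of $\bar F$ sum to $f/L+p$, so $\|[p]\|\le\sqrt2\|[\bar F]\|+\|[y]\|$. Consequently,

$$
\|[z]\|^2\le3\kappa\langle[\bar F],[z]\rangle+4\|[\bar F]\|^2 .
$$

For part 2, take $z=h(x,u)$ and $z'=h(x,u')$. Then $[z]=r$, $[F]=e-r$, and $\|e\|\le(1+\beta)\|r\|$. Therefore

$$
\langle e-r,e\rangle=\langle[F],[z]\rangle+\|[F]\|^2\ge\max\{\nu\|e\|^2,\|e-r\|^2\}.
$$

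Expanding $\|e-(e-r)\|^2$ gives the contraction.

Part 3 follows by induction, because $z\mapsto u-F(x,z)$ is a $\beta$-contraction. For the last claim, note that $h_j(x,u)-u$ is $\beta/(1-\beta)$-Lipschitz in $u$. ∎

### A.2 Proof of Proposition 5.2

By Rademacher's theorem, $f$ and $\Pi$ are differentiable almost everywhere. Preimages of null sets under bi-Lipschitz maps are null. So for almost every $(x,u)$ and $s$, all derivatives in Algorithm 1 exist and the chain rule applies. We suppress $x$ where possible. Put

$$
\tilde a=\frac{F(\tilde z+\theta\lambda)-F(\tilde z)}\theta=\mathbb E\,J\lambda .
$$

**The mean.** We have $\mathbb Eb=\mathbb EJ^{\mathsf T}\lambda$. Define

$$
\chi_1=\langle\lambda,u\rangle-\int_0^1\langle\lambda,F(x,h_M(x,u)+s\theta\lambda)\rangle\,ds,\qquad
\chi_2=\int_0^1\langle\lambda,h_M(x,u+2s\theta\lambda)\rangle\,ds .
$$

Then $\nabla\chi_1=(\mathbb EP_x,\ \lambda-\mathbb Eb_u)$ and $\langle\nabla_u\chi_2,\lambda\rangle=\alpha$. Thus

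$$
\mathbb E(P_x,P_u)=(I-Q)\nabla\chi_1+Q\nabla\chi_2 .
$$

Since $h=u-F(x,h)$, both functions $e_i=\chi_i-\langle\lambda,h\rangle$ are bounded by $3\theta$ on $\Omega$. This proves (3).

**The second moment.** Since $\|b\|\le3\beta$, we have $\|P_x\|\le4\beta/\kappa$. To bound $P_u$, set

$$
z=h(u),\quad r=\frac{h(u+2\theta\lambda)-z}{2\theta},\quad a'=\lambda-r=\frac{F(z+2\theta r)-F(z)}{2\theta},\quad \omega=\langle a',\lambda\rangle .
$$

Proposition 5.1 gives $\nu\le\omega\le\beta$. Also, $\omega=\langle a',r\rangle+\|a'\|^2$ is a sum of two nonnegative terms.

Let $a=(F(z+\theta\lambda)-F(z))/\theta$ and $a''=(F(z+\theta r)-F(z))/\theta$. Lemma 4.1, with center $z+\theta r$ and $e=\theta r$, gives $\|a'-a''\|\le2\sqrt{\beta\omega}$. Lipschitz continuity gives $\|a-a''\|\le\beta\|a'\|\le\beta\sqrt\omega$. Therefore

$$
\|a\|\le(1+\sqrt\beta)^2\sqrt\omega=1.1025\sqrt\omega .
$$

Monotonicity between $z+2\theta r$ and $z+\theta\lambda$ reads $\langle2a'-a,\lambda-2a'\rangle\ge0$. Hence

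$$
\langle a,\lambda\rangle\le2\omega-4\|a'\|^2+2\langle a,a'\rangle\le2\omega+\|a\|^2/4\le2.304\,\omega .
$$

The accuracy of $h_M$ implies $\|\tilde a-a\|\le\omega/20000$ and $|\alpha-(1-\omega)|\le\omega/100$. Write $b=2S\lambda-\tilde a$, where $S=(J+J^{\mathsf T})/2$ satisfies $0\preceq S\preceq\beta I$. Then

$$
\mathbb E\|S\lambda\|^2\le\beta\,\mathbb E\langle\lambda,J\lambda\rangle=\beta\langle\tilde a,\lambda\rangle\le2.31\,\beta\omega .
$$

It follows that $(\mathbb E\|b\|^2)^{1/2}\le(0.152+1.103)\sqrt\omega$. Since $\|b_u\|\le\|b\|/(1-\beta)$, we get $\mathbb E\|b_u\|^2\le1.6\,\omega$. The two terms of $P_u$ are orthogonal, so

$$
\mathbb E\|P_u\|^2\le(1-0.99\,\omega)^2+1.6\,\omega\le1-\omega/3\le 1-\nu/3 .\qquad\blacksquare
$$

### A.3 Proof of Theorem 5.3

Let $\varphi$ be the density of $\sigma\xi_t$. Its score $\nabla\log\varphi$ has mean zero and covariance $(\pi/\sigma)^2I$. In particular,

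$$
\|\varphi(\cdot-v)-\varphi\|_{L^1}\le\pi\|v\|/\sigma. \tag{4}
$$

The *ideal run* uses $h$ instead of $h_M$ in line 2 of Algorithm 2 and is otherwise unchanged. We condition on $x'$ until Step 5. The constants $C$ below do not depend on $c_0$.

**Step 1: the forward pass.** Each perturbation has norm at most $E/T$, so $\|x_t-x'\|\le2E$. Also, $\|z^0-z^*(x')\|\le CR$. As long as the inner error is at most $\nu\theta/100$, Proposition 5.1 gives

$$
\|z_{t+1}-z^*(x')\|\le(1-\nu/2)\|z_t-z^*(x')\|+2E/\kappa+2E/T .
$$

Since $T\ge2/\nu$, this yields

$$
\|z_t-z^*(x')\|\le Ce^{-\nu t/2}R+CE. \tag{5}
$$

On a ball of radius $CR$ around $(x',z^*(x'))$, the inner error is at most $C\beta^MR\le\nu\theta/100$. By induction, (5) holds throughout both runs. Proposition 5.2 applies on a ball $\Omega$ that contains all possible states.

**Step 2: the second moment.** Given all the other states, $w_t$ has a density, and $\lambda_{t+1}$ is determined by the later states and draws. So Proposition 5.2 applies almost surely at every backward step. Conditionally on the trajectory, (2) gives

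$$
\mathbb E\|\lambda_t\|^2\le(1-\nu/3)^{T-t}G_y^2 .
$$

By Minkowski's inequality, in both runs,

$$
\big(\mathbb E[\|g\|^2\mid w_0,\dots,w_T]\big)^{1/2}\le G_x+\frac{6G_y}{\kappa\nu}\le CG. \tag{6}
$$

**Step 3: passing to the ideal run.** By (4), the laws of the two trajectories differ by at most $\pi T\theta/\sigma\le\pi c_0\zeta$ in $L^1$. The backward pass is the same procedure in both runs. By (6), their means therefore differ by at most $Cc_0\zeta G$. From now on we consider the ideal run.

**Step 4: the bias of the backward pass.** Let $H(x,u)=(x,h(x,u))$, and let $A_t=\partial w_t/\partial x'$ with the perturbations held fixed. The matrix $A_t$ depends only on $w_0,\dots,w_{t-1}$, and Proposition 5.1 gives $\|A_t\|\le C$.

Put $V(x')=\mathbb E\,l(x_T,y_T)$ and $\bar\lambda_t=(g_t,\lambda_t)$. Then $g=A_0^{\mathsf T}\bar\lambda_0$, and $\nabla V(x')=\mathbb EA_T^{\mathsf T}\bar\lambda_T$ for almost every $x'$. Telescoping gives

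$$
\mathbb Eg-\nabla V(x')=\sum_{t<T}\mathbb E\Big[A_t^{\mathsf T}\big(\bar\lambda_t-DH(w_t)^{\mathsf T}\bar\lambda_{t+1}\big)\Big]. \tag{7}
$$

In term $t$, condition on every state except $w_t$, and on the draws of the backward steps with index greater than $t$. This fixes $A_t$ and $\lambda_{t+1}$, and hence also $Q$, $e_1$ and $e_2$. By (3), the conditional mean of the inner bracket is

$$
\|\lambda_{t+1}\|\,\mathbb E\big[(I-Q)\nabla e_1(w_t)+Q\nabla e_2(w_t)\big].
$$

The conditional density of $w_t$ is

$$
p(w)\propto\varphi(w-H(w_{t-1}))\,\varphi(w_{t+1}-H(w)),
$$

where $H(w_{-1})$ stands for $(x',z^0)$. This density is Lipschitz and compactly supported in $\Omega$. Integration by parts gives $\mathbb E\nabla e_i=-\mathbb E[e_i\nabla\log p]$. Moreover,

$$
\nabla\log p(w_t)=\nabla\log\varphi(\sigma\xi_t)-DH(w_t)^{\mathsf T}\nabla\log\varphi(\sigma\xi_{t+1})
$$

has unconditional root mean square at most $3\pi\sqrt N/\sigma$.

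Now use $|e_i|\le3\theta$, $\mathbb E\|\lambda_{t+1}\|^2\le G^2$, and the Cauchy–Schwarz inequality. Each term of (7) has norm at most $CG\theta\sqrt N/\sigma$. The sum is at most $Cc_0\zeta G$.

**Step 5: averaging over $x'$.** By (5), $|V(x')-l^*(x')|\le CGE$ for every possible $x'$. Integrating by parts against the density of $x'$ gives

$$
\|\mathbb E\nabla V(x')-\nabla l^*_\rho(x)\|\le CGE\,\pi\sqrt m/\rho\le Cc_0\zeta G .
$$

For small $c_0$, the errors from Steps 3–5 sum to at most $\zeta G$. The algorithm makes $O(TM)$ calls. ∎

### A.4 Proof of Theorem 5.4

Write $\bar l=l^*_\rho$. At a point $x$, we run Algorithm 2 with $R$ equal to $\rho+\|x-x^0\|$ plus the given bound on $\|y^0-y^*(x^0)\|$.

**Tasks (S) and (C).** Take $\rho=c\epsilon/G$ and $\zeta=c\min\{1,\epsilon/(GD)\}$. In (S), strong convexity allows $D=2G/\mu$. In (C), put $\mu=0$. If $x^*$ minimizes $\bar l$ on $\mathbb X$, projected stochastic gradient descent with steps $\alpha_k$ satisfies

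$$
\mathbb E\|x_{k+1}-x^*\|^2\le(1-\alpha_k\mu)\mathbb E\|x_k-x^*\|^2-2\alpha_k\mathbb E[\bar l(x_k)-\bar l(x^*)]+2\alpha_k\zeta GD+C\alpha_k^2G^2 .
$$

Run $K'$ steps. In (C), use $\alpha_k=D/(G\sqrt{K'})$ and average the iterates. The expected gap is at most $CGD/\sqrt{K'}+\zeta GD$.

In (S), use $\alpha_k=2/(\mu(k+1))$ and average with weights proportional to $k$. The expected gap is at most $CG^2/(\mu K')+\zeta GD$. In both cases, $K'=\lceil CK\rceil$ and Markov's inequality finish the proof.

**Task (N).** We follow Cutkosky et al. (2023), keeping track of the bias. Set

$$
\rho=\min\{\delta/2,\Delta/G\},\quad\zeta=c\epsilon/G,\quad B=\lceil CG^2/\epsilon^2\rceil,\quad r=\delta/(2B).
$$

A block starts from a point $x_0$ with $d_1=0$. For $k=1,\dots,B$, set $x_k=x_{k-1}+d_k$ and draw $\bar x_k$ uniformly from $[x_{k-1},x_k]$. Let $g^k$ be the output of Algorithm 2 at $\bar x_k$, and put $d_{k+1}=\Pi_r(d_k-rg^k/(G\sqrt B))$.

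The vector $v=B^{-1}\sum_k\nabla\bar l(\bar x_k)$ lies in $\partial_\delta l^*(x_0)$. Let $u=-rv/\|v\|$, or $u=0$ if $v=0$. The fundamental theorem of calculus, the regret bound of online gradient descent, and the orthogonality of martingale differences give, respectively,

$$
\begin{aligned}
\mathbb E[\bar l(x_B)-\bar l(x_0)]&\le\mathbb E\textstyle\sum_k\langle g^k,d_k\rangle+Br\zeta G,\\
\mathbb E\textstyle\sum_k\langle g^k,d_k-u\rangle&\le CrG\sqrt B,\\
\mathbb E\textstyle\sum_k\langle g^k,u\rangle&\le-Br\,\mathbb E\|v\|+CrG\sqrt B+Br\zeta G .
\end{aligned}
$$

Run $J$ consecutive blocks and return the starting point of a uniformly random one. Since $\bar l(x^0)-\inf\bar l\le3\Delta$,

$$
\mathbb E\|v\|\le\frac{6\Delta}{J\delta}+\frac{CG}{\sqrt B}+2\zeta G .
$$

This is at most $\epsilon/3$ for $J=\lceil C\Delta/(\delta\epsilon)\rceil$ and suitable constants. The method uses $JB=O(K)$ hypergradients, and Markov's inequality finishes the proof. ∎

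## B Proof of Theorem 5.5

Let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$, and let $\operatorname{soft}_\tau(t)=t-\operatorname{clip}_\tau(t)$. A coordinate $u_i$ is *touched* if $|u_i|>\tau$.

A function $\Phi$ on $\mathbb R^N$, with labels $r(i)\in\{1,2,\dots\}$, is a *chain* if the following holds for every $t\ge1$. Whenever all coordinates with label at least $t$ are untouched, setting those with label greater than $t$ to zero leaves $\Phi$ unchanged.

### B.1 The lower level delays every link

Let $k=\lfloor\kappa/2\rfloor$ and $x\in\mathbb R^d$. Let $y=(y_1,\dots,y_{3k})$ with $y_j\in\mathbb R^d$, and put $y_0=0$. Let $U_{k+1},\dots,U_{2k}$ be independent Haar orthogonal matrices, and let all other $U_j$ be the identity. Define

$$
f_j(x,y)=y_j-(1-1/k)\,U_jy_{j-1}-\mathbf 1_{\{j\le k\}}\,k^{-3/2}x .
$$

This map has $\gamma=L_x=1/k$ and $L\le2$. Put $U=U_{2k}\cdots U_{k+1}$ and $\bar y=k^{-1/2}\sum_{j>2k}y_j$. At equilibrium, $\bar y=c_kUx$, where

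$$
c_k=k^{-2}\sum_{j>2k}\sum_{i\le k}(1-1/k)^{j-i}\in[1/64,1].
$$

Set $G'=G/70$. Let $\Phi$ be a $G'$-Lipschitz chain, and let $l_0$ be a fixed $2G'$-Lipschitz function. Let $V=(v_1,\dots,v_N)$ be a uniformly random orthonormal frame, independent of the matrices. For a radius $R\ge\tau$, define

$$
l(x,y)=\Phi(u)+l_0(x),\qquad u_i=\operatorname{soft}_\tau\langle v_i,\Pi_Rx\rangle+\operatorname{clip}_\tau\langle Uv_i,\Pi_R(\bar y/c_k)\rangle .
$$

Then $G_x+G_y\le67G'\le G$, and

$$
l^*(x)=\Phi(V^{\mathsf T}\Pi_Rx)+l_0(x).
$$

The initial point is $(x^0,y^0)=(0,0)$.

**Lemma B.1.** *Let $H\ge1$ be an integer, and let $d\ge CNk^2(kH+N)R^2/\tau^2$. Suppose an algorithm makes fewer than $kH$ calls and outputs $x$. With probability at least $0.9$, every coordinate of $V^{\mathsf T}\Pi_Rx$ with label at least $H$ is untouched.*

*Proof.* Fix the algorithm's random seed, and count the output as a final query. Divide the queries into epochs of $k$ rounds. The frame $w_i=Uv_i$ is uniform and independent of the matrices.

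Consider a simulated run that uses a modified $l$ in epoch $t$. It sets $u_i=0$ for $r(i)>t$ and omits the soft term for $r(i)=t$. Suppose that every query $x$ in each epoch $t$ of this run satisfies

$$
|\langle v_i,\Pi_Rx\rangle|<\tau\qquad\text{whenever }r(i)\ge t. \tag{8}
$$

Then, by the chain property, the modified and true objectives agree near every query. The simulated and true runs coincide, and the conclusion holds. It remains to bound the probability that (8) fails for a fixed $i$.

Condition on all $w_j$ with $j\ne i$. Before epoch $r(i)$, the simulation does not use $w_i$. It accesses each Haar matrix through at most $M=3kH+N$ products with that matrix or its transpose. There are three for each call, and one for each $v_j=U^{\mathsf T}w_j$, computed at the start of epoch $r(j)+1$.

We use the standard conditional law of Haar matrices, which follows from rotation invariance. After adaptive products, the matrices remain independent. Each is known on a subspace whose dimension is at most the number of products, and is a uniformly random isometry between the remaining orthogonal complements.

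Write $O_j=U_{2k+1-j}^{\mathsf T}$, $a_0=w_i$, and $a_j=O_ja_{j-1}$, so that $a_k=v_i$. Reveal $a_0$ at the start of epoch $r(i)$. In round $j$ of that epoch, once the query is chosen, first answer its products with $O_{j+1},\dots,O_k$, and then reveal all of $O_j$. This order is possible because an oracle call never composes two of these matrices. If the algorithm has already stopped, the rounds contain no queries.

Let $P_j$ project onto the subspace on which $O_j$ is known just before round $j$. Let $P_{k+1}$ project onto the span of all $x$-queries up to the end of this epoch. Each has rank at most $M$. The projector $P_1$ is determined before $a_0$ is revealed, and $P_{j+1}$ is determined before $O_j$ is revealed.

When $O_j$ is revealed, $a_j$ equals $O_jP_ja_{j-1}$ plus a vector of norm at most one. The direction of that vector is uniform in a subspace of dimension at least $d-M$. With $\varepsilon_0=\sqrt{M/(d-M)}$, we obtain

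$$
\|P_1a_0\|_{L^2}\le\varepsilon_0,\qquad\|P_{j+1}a_j\|_{L^2}\le\|P_ja_{j-1}\|_{L^2}+\varepsilon_0 .
$$

Hence $\|P_{k+1}v_i\|_{L^2}\le(k+1)\varepsilon_0$. So (8) fails for this $i$ with probability at most $R^2(k+1)^2\varepsilon_0^2/\tau^2$. A union bound over $i$ completes the proof. ∎

### B.2 Tasks (S) and (C)

Take Nemirovski's function $\Phi(u)=G'\max_{i\le N}(-u_i-3i\tau)$ with $\tau=\epsilon/(5G'N)$. It is a convex chain with labels $r(i)=i$. If $u_N$ is untouched, then $\Phi(u)\ge-0.8\epsilon$.

For (C), let $R=D$, $l_0=0$, and $N=\lfloor(G'D/4\epsilon)^2\rfloor$. For (S), let $R=2G'/\mu$, $l_0(x)=\frac\mu2\|\Pi_Rx\|^2$, and $N=\lfloor G'^2/(4\mu\epsilon)\rfloor$. In both cases, let $\mathbb X$ be the centered ball of radius $R/2$. For $K\ge C$, the function $l^*$ has the required convexity on the $(\epsilon/G)$-neighborhood of $\mathbb X$.

The points $\frac D{2\sqrt N}\sum_iv_i$ and $\frac{G'}{\mu N}\sum_iv_i$, respectively, are feasible and have value at most $-2\epsilon$. Apply Lemma B.1 with $H=N$. An algorithm making fewer than $kN$ calls fails with probability at least $0.9$ on the random instance, and hence on some fixed instance. Since $kN\ge c\kappa K$, part 1 follows. ∎

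### B.3 Task (N)

We need a long chain whose slope persists throughout balls of radius $\delta$. We build it recursively.

A *$(B,q)$-gadget*, with $0<q\le B$, is a Lipschitz chain $\psi:\mathbb R^B\to\mathbb R$ with two properties. It is nondecreasing in each coordinate, and $\sum_i\partial_i\psi\ge1$ at almost every point with fewer than $q$ touched coordinates. We track three further parameters:

- its Lipschitz constant $\Lambda$;
- its *width* $W$, meaning that at most $Wt$ coordinates have label at most $t$;
- its *amplitude* $a\ge\tau$, meaning that $|\psi|\le a$ and $\psi(u)=\psi(\operatorname{clip}_au)$.

The function $\operatorname{clip}_\tau$ is a $(1,1)$-gadget with $\Lambda=W=1$ and $a=\tau$.

Given a gadget, an integer $S\ge1$, and $\ell\ge5Sa$, put $\phi=\operatorname{clip}_\ell\circ\operatorname{soft}_\tau$. Let $\chi$ equal $1$ on $[0,1/8]$, equal $0$ on $[1/4,\infty)$, and be affine in between. For $u=(u_1,\dots,u_S)\in(\mathbb R^B)^S$, define

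$$
d_s=\Big(\frac12-\frac1{q\ell}\sum_i|\phi(u_{si})|\Big)_+,\qquad b_s=\|(d_1,\dots,d_s)\|,\qquad g_s=d_s\,\chi(b_{s-1}),
$$

with $b_0=0$, and set

$$
\Psi(u)=\frac2q\sum_{s,i}\phi(u_{si})+\sum_sg_s\,\psi(u_s).
$$

The gate $g_s$ hides block $s$ until many coordinates of each earlier block have been touched.

**Lemma B.2.** *Let $t_0=\lfloor q/(4W)\rfloor+1$.*

1. *$\Psi$ is nondecreasing in each coordinate and $(\Lambda+3\sqrt{BS}/q)$-Lipschitz. It satisfies $|\Psi|\le3BS\ell/q$ and $\Psi(u)=\Psi(\operatorname{clip}_{\tau+\ell}u)$.*
2. *With labels $r(i)+(s-1)t_0$, it is a chain of width at most $8WB/q$.*
3. *Suppose some block of $u$ has at most $q/4$ touched coordinates. Then there is a unit vector $\omega\in\mathbb R_+^S$ such that $\sum_{s,i}\omega_s\partial_{si}\Psi(u')\ge1/32$ for almost every $u'$ within distance $q\ell/(32\sqrt B)$ of $u$.*

*In particular, $32\Psi$ is a $(BS,qS/4)$-gadget.*

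*Proof.* Call a coordinate *moving* if $\tau<|u_{si}|<\tau+\ell$. Almost everywhere, the gates depend locally only on moving coordinates. Their total contribution to $\partial_{si}\Psi$ has absolute value at most $a(1+4S)/(q\ell)\le1/q$. Hence, almost everywhere,

$$
\partial_{si}\Psi=g_s\,\partial_i\psi(u_s)+e_{si}, \tag{9}
$$

where $e_{si}\in[1/q,3/q]$ for moving coordinates and $e_{si}=0$ otherwise. Since $g_s=0$ once $b_{s-1}\ge1/4$, we have $\sum_sg_s^2\le1/16+1/4<1$. Monotonicity and the Lipschitz bound follow. The other claims in part 1 follow directly from the definition.

For part 2, suppose all coordinates with label at least $t$ are untouched. Zeroing those with label greater than $t$ changes no value of $\phi$, and hence no gate. If $t>(s-1)t_0$, then $\psi(u_s)$ is unchanged because $\psi$ is a chain. Otherwise, block $s-1$ has at most $W(t_0-1)\le q/4$ touched coordinates. Then $d_{s-1}\ge1/4$ and $g_s=0$.

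The number of coordinates with label at most $t$ is at most $Wt$ when $t\le t_0$. For larger $t$, it is at most $B\lceil t/t_0\rceil\le8WBt/q$.

For part 3, we first show that, almost everywhere,

$$
\sum_i\partial_{si}\Psi\ge g_s. \tag{10}
$$

If $g_s>0$, fewer than $q/2$ coordinates of block $s$ have $|u_{si}|\ge\tau+\ell$. So either fewer than $q$ coordinates are touched, or more than $q/2$ are moving. In the first case, (10) follows from (9) and the gadget property. In the second, (9) makes the sum at least $1/2\ge g_s$.

The hypothesis gives $b_S(u)\ge1/4$. Let $s$ be the first index with $b_s(u)\ge1/16$, and put $\omega=(d_1(u),\dots,d_s(u),0,\dots,0)/b_s(u)$. On the stated ball, $\|d(u')-d(u)\|\le1/32$. Thus $b_{s-1}(u')\le1/8$, and $g_j(u')=d_j(u')$ for $j\le s$. Therefore

$$
\langle\omega,g(u')\rangle\ge b_s(u)-1/32\ge1/32 .
$$

Together with (10), this proves part 3.

Finally, a point with fewer than $qS/4$ touched coordinates satisfies the hypothesis of part 3. Since $\omega_s\le1$ and all partial derivatives are nonnegative, $32\Psi$ is a gadget. ∎

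**The hard function.** Put $A=G/\epsilon$, $\eta=G'/(\log A)^{C_1}$, and $B_*=\lfloor(\eta/96\epsilon)^2\rfloor$, where $C_1$ is a large absolute constant.

Start from $\operatorname{clip}_\tau$. Apply Lemma B.2 with $S=4B$ as long as $4B^2\le B_*$, and then once with $S=\lfloor B_*/B\rfloor$. Take $\ell=5Sa$ each time. After $j=O(\log\log A)$ applications, we have a gadget with

$$
B_*/2\le B\le B_*,\qquad q=B/4^j,\qquad\Lambda\le C^j,\qquad W\le2^{Cj^2},\qquad a/\tau\le A^C .
$$

Apply the lemma one last time, with

$$
\ell=\frac{64\delta\sqrt B}q,\qquad S=\min\Big\{B,\Big\lfloor\frac{c\Delta}{16^j\delta\epsilon}\Big\rfloor\Big\},
$$

choosing $\tau$ so that $\ell=5Sa$. The hypotheses give $A\le\Delta/(\delta\epsilon)\le A^2$. Hence $S\ge\Delta/(\delta\epsilon(\log A)^C)\ge1$ for large $A$.

Let $\Phi=-\eta\Psi$. It is $G'$-Lipschitz when $C_1$ is large, and

$$
|\Phi|\le3\eta BS\ell/q\le C\,16^jS\delta\epsilon\le\Delta/2 .
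$$

With $N=BS$, set

$$
l_0(x)=2G'(\|x\|-R/2)_+,\qquad R=CA\sqrt N\,(\tau+\ell+\delta).
$$

Then $l^*(0)-\inf l^*\le\Delta$, and $R/\tau$ is polynomial in $A$.

**The output is not stationary.** Apply Lemma B.1 with $H=St_0$. Suppose the algorithm makes fewer than $kH$ calls and outputs $x$. With probability at least $0.9$, the last block of $u=V^{\mathsf T}\Pi_Rx$ has at most $W(t_0-1)\le q/4$ touched coordinates. We distinguish two cases.

If $\|x\|\ge R-2\delta$, the derivative of $l^*$ in direction $x/\|x\|$ is at least $G'/2\ge2\epsilon$ almost everywhere within distance $2\delta$ of $x$.

Otherwise, $\Pi_R$ is the identity on that ball. Take $\omega$ from part 3 of Lemma B.2. Let $\omega'_{si}=\omega_s/\sqrt B$ when $|u_{si}|\le\tau+\ell+2\delta$, and let $\omega'_{si}=0$ otherwise. On the ball, $\Phi$ does not depend on the omitted coordinates.

In direction $v=V\omega'$, the first term of $l^*$ therefore has derivative at most $-\eta/(32\sqrt B)\le-3\epsilon$ almost everywhere on the ball. For $x'$ in the ball,

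$$
|\langle v,x'\rangle|\le\sqrt N(\tau+\ell+2\delta)+2\delta .
$$

So the derivative of $l_0$ in direction $v$ is at most $4G'|\langle v,x'\rangle|/R\le\epsilon$.

In both cases, some vector of norm at most one has inner product at least $2\epsilon$ with almost every gradient on the $2\delta$-ball. It then has the same property with every element of $\partial_\delta l^*(x)$. Thus $x$ is not $(\delta,\epsilon)$-stationary. Finally,

$$
kH\ge\frac{kSq}{4W}\ge\kappa\,\frac{\Delta G^2}{\delta\epsilon^3}\,\exp\big(-C(\log\log A)^2\big),
$$

which proves part 2. ∎
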